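# Distributed Source Coding Using Exponential Races

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Muramatsu's characterization of the multi-letter rate-distortion region of distributed lossless/lossy source coding under the maximum-distortion criterion. It covers any finite set of correlated general sources on standard Borel alphabets, where the losslessly reproduced sources have countable alphabets. Each encoder samples its auxiliary variable by a race of exponential clocks and transmits the winner's clock, rounded up to an integer. Achievability is then a union bound, and the rest of the theorem follows by counting lists.

## I. Introduction

In the problem of Jana and Blahut [1], correlated sources are encoded separately. One decoder with side information recovers some of them losslessly and also produces lossy reproductions. Special cases are the problems of Slepian–Wolf [2], Wyner–Ziv [3], Ahlswede–Körner–Wyner [4], [5], and Berger–Tung [6], [7]. For general sources, Yang and Qiu [8] expressed the rate-distortion region by spectral mutual information rates. Muramatsu [9, Theorem 1] expressed it by spectral entropy rates, in two equivalent forms. His proof uses constrained-random-number generators with two hash functions per encoder and rests on eighteen lemmas. The extension in [10] uses the same type of code.

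We prove Muramatsu's theorem from two elementary lemmas, both proved here. The alphabets are standard Borel, and they are countable for the losslessly reproduced sources. There are two contributions:

- Achievability is proved with one table of exponential random variables per encoder. The table samples the auxiliary variable with exactly the prescribed distribution, supplies its bin index, and makes that index small. No separate binning and no approximation of distributions is needed. One union bound handles all encoders, lossless or lossy.
- The converse and the equivalence of the two forms are each reduced to exhibiting a short list that contains the variable to be described.

Section II fixes notation. Section III states the theorem and compares the proof with earlier ones. Section IV proves the converse. Section V describes the code, and Section VI bounds its error probability. The two lemmas are in the Appendix.

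## II. Definitions and Notations

All index sets are finite, and $v_{\mathcal A}\equiv\{v_i\}_{i\in\mathcal A}$, which is a constant when $\mathcal A=\emptyset$. Logarithms have base 2. The abbreviation *w.h.p.* means "with probability tending to one as $n\to\infty$."

A *general source* $\boldsymbol U\equiv\{U^n\}_{n=1}^\infty$ is any sequence of random variables, and $\mathcal U^n$ is the alphabet of $U^n$. No consistency, stationarity or ergodicity is required. Alphabets are standard Borel spaces, and all functions are measurable.

For real random variables $\{A_n\}$, let $\operatorname{p-limsup}A_n$ be the infimum of all $\theta$ such that $A_n\le\theta$ w.h.p., and let $\operatorname{p-liminf}A_n\equiv-\operatorname{p-limsup}(-A_n)$. When each $\mathcal U^n$ is countable, $\mu_{U^n|V^n}$ denotes the conditional probability mass function. Following [11], we put

$$
\overline H(\boldsymbol U|\boldsymbol V)\equiv\operatorname*{p-limsup}_{n\to\infty}\frac1n\log\frac1{\mu_{U^n|V^n}(U^n|V^n)},
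\qquad
\underline H(\boldsymbol U|\boldsymbol V)\equiv\operatorname*{p-liminf}_{n\to\infty}\frac1n\log\frac1{\mu_{U^n|V^n}(U^n|V^n)}.
$$

Lemma 1 in Appendix A says that $\overline H(\boldsymbol U|\boldsymbol V)\le a$ holds exactly when, for every $\varepsilon>0$, one can compute from $V^n$ a list of at most $2^{n(a+\varepsilon)}$ candidates that contains $U^n$ w.h.p.

## III. Definition of Rate-Distortion Region

Encoder $i\in\mathcal I$ observes $X_i^n$, and the decoder observes $Y^n$. The sources indexed by $\mathcal I_0\subset\mathcal I$ have countable alphabets and must be reproduced losslessly. Put $\mathcal I_1\equiv\mathcal I\setminus\mathcal I_0$, and write $\mathcal A^c\equiv\mathcal I\setminus\mathcal A$. The other reproductions are indexed by a set $\mathcal J$ disjoint from $\mathcal I_0$. They are assessed by arbitrary distortion measures $d_j^{(n)}:\mathcal X_{\mathcal I}^n\times\mathcal Y^n\times\mathcal Z_j^n\to[0,\infty)$.

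**Definition 1.** A *code* consists of encoders $\varphi_i^{(n)}:\mathcal X_i^n\to\mathcal M_i^{(n)}$, with $\mathcal M_i^{(n)}$ finite, and a decoder that maps the codewords and $Y^n$ to $(\widehat X^n_{\mathcal I_0},\widehat Z^n_{\mathcal J})$. A pair $(R_{\mathcal I},D_{\mathcal J})$ with positive entries is *achievable* if some sequence of codes satisfies

$$\limsup_{n\to\infty}\frac1n\log|\mathcal M_i^{(n)}|\le R_i\quad\text{for all }i\in\mathcal I,\tag{1}$$

$$\widehat X^n_{\mathcal I_0}=X^n_{\mathcal I_0}\quad\text{w.h.p.},\tag{2}$$

$$d_j^{(n)}(X_{\mathcal I}^n,Y^n,\widehat Z_j^n)\le D_j+\delta\quad\text{w.h.p., for all }j\in\mathcal J\text{ and }\delta>0.\tag{3}$$

The closure of the set of achievable pairs is denoted by $\mathcal R_{\rm OP}$.

The other two regions involve auxiliary sources $\boldsymbol W_{\mathcal I_1}$. Their alphabets are finite but may grow arbitrarily with $n$. Throughout, we set

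$$\boldsymbol W_i\equiv\boldsymbol X_i\quad\text{for }i\in\mathcal I_0,$$

so that $\underline H(\boldsymbol W_i|\boldsymbol X_i)=0$ for these $i$. We call $(\boldsymbol W_{\mathcal I_1},\boldsymbol Z_{\mathcal J})$ *admissible* if, for all $i\in\mathcal I_1$ and all $n$, we have $\underline H(\boldsymbol W_i|\boldsymbol X_i)<\infty$ and the Markov chains

$$(W^n_{\mathcal I_1\setminus\{i\}},X^n_{\mathcal I\setminus\{i\}},Y^n)\leftrightarrow X_i^n\leftrightarrow W_i^n,\tag{4}$$

$$X^n_{\mathcal I_1}\leftrightarrow(W^n_{\mathcal I},Y^n)\leftrightarrow Z^n_{\mathcal J}.\tag{5}$$

**Definition 2.** The region $\mathcal R_{\rm IT}$ consists of the nonnegative pairs $(R_{\mathcal I},D_{\mathcal J})$ for which some admissible $(\boldsymbol W_{\mathcal I_1},\boldsymbol Z_{\mathcal J})$ satisfies

$$\sum_{i\in\mathcal C}R_i\ge\overline H(\boldsymbol X_{\mathcal C}|\boldsymbol W_{\mathcal I_1},\boldsymbol X_{\mathcal I_0\setminus\mathcal C},\boldsymbol Y)\quad\text{for all }\mathcal C\subset\mathcal I_0,\tag{6}$$

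$$\sum_{i\in\mathcal B}R_i\ge\overline H(\boldsymbol W_{\mathcal B}|\boldsymbol W_{\mathcal I_1\setminus\mathcal B},\boldsymbol Y)-\sum_{i\in\mathcal B}\underline H(\boldsymbol W_i|\boldsymbol X_i)\quad\text{for all }\mathcal B\subset\mathcal I_1,\tag{7}$$

$$D_j\ge\operatorname*{p-limsup}_{n\to\infty}d_j^{(n)}(X^n_{\mathcal I},Y^n,Z_j^n)\quad\text{for all }j\in\mathcal J.\tag{8}$$

**Definition 3.** The region $\mathcal R_{\rm CRNG}$ consists of the nonnegative pairs $(R_{\mathcal I},D_{\mathcal J})$ for which some admissible $(\boldsymbol W_{\mathcal I_1},\boldsymbol Z_{\mathcal J})$ and some real numbers $r_{\mathcal I}$ satisfy (8) and

$$0\le r_i\le\underline H(\boldsymbol W_i|\boldsymbol X_i)\quad\text{for all }i\in\mathcal I,\tag{9}$$

$$\sum_{i\in\mathcal A}[R_i+r_i]\ge\overline H(\boldsymbol W_{\mathcal A}|\boldsymbol W_{\mathcal A^c},\boldsymbol Y)\quad\text{for all }\mathcal A\subset\mathcal I.\tag{10}$$

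*Remark 1.* These are the regions of [9]. We have made explicit the conditions $R_i\ge0$ and $\underline H(\boldsymbol W_i|\boldsymbol X_i)<\infty$, and neither is a restriction. Indeed, let $\boldsymbol V$ consist of $\boldsymbol Y$ and some of the $\boldsymbol W_k$ with $k\ne i$. Lemma 1 and (4) give

$$\overline H(\boldsymbol W_i|\boldsymbol V)\ge\overline H(\boldsymbol W_i|\boldsymbol V,\boldsymbol X_i)=\overline H(\boldsymbol W_i|\boldsymbol X_i)\ge\underline H(\boldsymbol W_i|\boldsymbol X_i).$$

So the constraints for singletons force $R_i\ge0$. If the last quantity were infinite, then (10) would fail and (7) would contain the undefined expression $\infty-\infty$.

**Theorem 1** (Muramatsu [9]). *Let $(\boldsymbol X_{\mathcal I},\boldsymbol Y)$ be correlated general sources, with standard Borel source and reproduction alphabets and with $\mathcal X_i^n$ countable for $i\in\mathcal I_0$. Then*

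$$\mathcal R_{\rm OP}=\mathcal R_{\rm IT}=\mathcal R_{\rm CRNG}.$$

*The same holds if $Z^n_{\mathcal J}$ is required to be a function of $(W^n_{\mathcal I},Y^n)$ in Definitions 2 and 3.*

*Proof.* Both statements follow from three inclusions.

1) Section IV shows $\mathcal R_{\rm OP}\subset\mathcal R_{\rm IT}$, using only deterministic $Z^n_{\mathcal J}$.

2) Sections V and VI show $\mathcal R_{\rm CRNG}\subset\mathcal R_{\rm OP}$, allowing stochastic $Z^n_{\mathcal J}$.

3) We show $\mathcal R_{\rm IT}\subset\mathcal R_{\rm CRNG}$, keeping the same auxiliary sources. Take $r_i\equiv\underline H(\boldsymbol W_i|\boldsymbol X_i)$. Fix $\varepsilon>0$, and split $\mathcal A\subset\mathcal I$ into $\mathcal B\equiv\mathcal A\cap\mathcal I_1$ and $\mathcal C\equiv\mathcal A\cap\mathcal I_0$. By (7) and Lemma 1, $(W^n_{\mathcal A^c},Y^n)$ determines a list of at most $2^{n(\sum_{i\in\mathcal B}[R_i+r_i]+\varepsilon)}$ candidates for $W^n_{\mathcal B}$. By (6) and Lemma 1, $(W^n_{\mathcal B},W^n_{\mathcal A^c},Y^n)$ determines a list of at most $2^{n(\sum_{i\in\mathcal C}R_i+\varepsilon)}$ candidates for $W^n_{\mathcal C}=X^n_{\mathcal C}$. Pair each entry of the first list with every entry of the second list computed from it. The resulting list depends only on $(W^n_{\mathcal A^c},Y^n)$, has at most $2^{n(\sum_{i\in\mathcal A}[R_i+r_i]+2\varepsilon)}$ entries, and contains $W^n_{\mathcal A}$ w.h.p. Lemma 1 now gives (10). ∎

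*Remark 2 (earlier proofs).* Achievability proofs for such problems usually combine two devices, one to select the auxiliary variable and one to bin it. Selection is done by a covering lemma in [8], by conditioning on an additional hash value in [9], [10], [12], and by likelihood encoding over a random codebook in [13], [14]. In these schemes the selected variable does not have exactly the prescribed distribution, and the analysis must account for the difference.

The closest earlier method is that of Li and Anantharam [15], who obtain a one-shot Berger–Tung bound for two encoders. We share with them the exact sampling rule of Li and El Gamal [16]. In [15] the codeword is an additional uniform coordinate of the sample. The decoder runs races of its own, which are analyzed by a generalized Poisson matching lemma. Liu and Li [17] extend that method to networks. Exact sampling followed by a separate hash appears in [18], and in [16] the index of the selected point is itself transmitted.

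The step that is new, to our knowledge, is to use the rounded clock as a bin index in the sense of Cover [19]. One table then replaces both devices, and the decoder only compares integers.

## IV. Proof of Converse

Let $(R_{\mathcal I},D_{\mathcal J})\in\mathcal R_{\rm OP}$. For each positive integer $k$, some achievable pair is within $1/k$ of it in every coordinate. Hence there are $n_1<n_2<\cdots$ such that, for every $n\ge n_k$, some code has rates at most $R_i+2/k$ and, with probability at least $1-1/k$, recovers $X^n_{\mathcal I_0}$ and has all distortions at most $D_j+2/k$. Use this code when $n_k\le n<n_{k+1}$. The resulting sequence satisfies (1)–(3) for $(R_{\mathcal I},D_{\mathcal J})$ itself.

Put $W_i^n\equiv\varphi_i^{(n)}(X_i^n)$ for $i\in\mathcal I_1$, and $Z^n_{\mathcal J}\equiv\widehat Z^n_{\mathcal J}$. Each $W_i^n$ is a function of $X_i^n$, and $Z^n_{\mathcal J}$ is a function of $(W^n_{\mathcal I},Y^n)$. So this choice is admissible, and $\underline H(\boldsymbol W_i|\boldsymbol X_i)=0$. Condition (8) follows from (3).

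For $\mathcal B\subset\mathcal I_1$, the variable $W^n_{\mathcal B}$ always lies in the list $\prod_{i\in\mathcal B}\mathcal M_i^{(n)}$. Thus (1) and Lemma 1 give (7).

For $\mathcal C\subset\mathcal I_0$, the tuple $(W^n_{\mathcal I_1},X^n_{\mathcal I_0\setminus\mathcal C},Y^n)$ determines every input of the decoder except the codewords indexed by $\mathcal C$. Run the decoder on all $\prod_{i\in\mathcal C}|\mathcal M_i^{(n)}|$ values of these codewords, and list its estimates of $X^n_{\mathcal C}$. By (2), the list contains $X^n_{\mathcal C}$ w.h.p. Thus (1) and Lemma 1 give (6). ∎

## V. Code Construction

Fix $\varepsilon>0$ and $(R_{\mathcal I},D_{\mathcal J})\in\mathcal R_{\rm CRNG}$, with auxiliary sources and numbers $r_{\mathcal I}$ as in Definition 3. From now on we suppress the index $n$ and write $\mu_i\equiv\mu_{W_i|X_i}$. Put

$$N_i\equiv2^{n(R_i+r_i+2\varepsilon)},\qquad M_i\equiv\lceil2^{n(R_i+4\varepsilon)}\rceil.\tag{11}$$

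By (10) and Lemma 1, for each nonempty $\mathcal A\subset\mathcal I$ there are lists with $W_{\mathcal A}\in\mathcal L_{\mathcal A}(W_{\mathcal A^c},Y)$ w.h.p. and, for large $n$,

$$|\mathcal L_{\mathcal A}(w_{\mathcal A^c},y)|\le2^{n(\sum_{i\in\mathcal A}[R_i+r_i]+\varepsilon)}\le2^{-n\varepsilon}\prod_{i\in\mathcal A}N_i.\tag{12}$$

We say that $w_{\mathcal I}$ is *listed for $y$* if $w_{\mathcal A}\in\mathcal L_{\mathcal A}(w_{\mathcal A^c},y)$ for every nonempty $\mathcal A\subset\mathcal I$.

Any probability kernel into a standard Borel space can be realized as a measurable function of its input and an independent uniform variable $S$ on $[0,1]$ [20, Lemma 3.22]. By (5), we may therefore take $Z_{\mathcal J}=\zeta(W_{\mathcal I},Y,S)$.

**Clocks.** For each $i\in\mathcal I$ and $w\in\mathcal W_i$, let $T_i(w)$ be exponential with mean $N_i$. All clocks, $S$, and $(X_{\mathcal I},Y)$ are mutually independent. The *label* of $w$ is $\lceil T_i(w)\rceil$.

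**Encoder $i$.** It finds the winner

$$\widetilde W_i\equiv\operatorname*{arg\,min}_{w\in\mathcal W_i}\frac{T_i(w)}{\mu_i(w|X_i)},\tag{13}$$

where $t/0\equiv\infty$, and sends $\min\{\lceil T_i(\widetilde W_i)\rceil,M_i\}\in\{1,\dots,M_i\}$. For $i\in\mathcal I_0$, the winner is $X_i$.

**Decoder.** It finds the unique $\widehat W_{\mathcal I}$ that is listed for $Y$ and whose labels equal the received codewords. It outputs $\widehat X_{\mathcal I_0}\equiv\widehat W_{\mathcal I_0}$ and $\widehat Z_{\mathcal J}\equiv\zeta(\widehat W_{\mathcal I},Y,S)$.

Whenever the object sought does not exist or is not unique, a fixed default value is used. Each value $(t,s)$ of $(T,S)$ defines a deterministic code. Let $\mathrm{Error}(t,s)$ be the probability that this code has $\widehat X_{\mathcal I_0}\ne X_{\mathcal I_0}$, or $d_j(X_{\mathcal I},Y,\widehat Z_j)>D_j+\varepsilon$ for some $j\in\mathcal J$.

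**Theorem 2.** *For every $(R_{\mathcal I},D_{\mathcal J})\in\mathcal R_{\rm CRNG}$ and $\varepsilon>0$, the code above satisfies $E[\mathrm{Error}(T,S)]\to0$ as $n\to\infty$.*

For each $n$, choose $(t,s)$ whose error is at most this average. Then $(\{R_i+4\varepsilon\}_{i\in\mathcal I},\{D_j+\varepsilon\}_{j\in\mathcal J})$ is achievable. Since $\mathcal R_{\rm OP}$ is closed, letting $\varepsilon\to0$ gives $\mathcal R_{\rm CRNG}\subset\mathcal R_{\rm OP}$.

*Remark 3.* The labels act as a random binning at rate about $R_i+r_i$, which by (10) suffices for Slepian–Wolf decoding. By (9), the winner's clock is typically smaller than an ordinary clock by a factor of about $2^{nr_i}$ or more. So about $nr_i$ leading bits of its label are zero and need not be sent.

*Remark 4.* It is also shown in [9] that the region can be attained with sparse matrices. That result concerns a particular implementation. It is not part of Theorem 1, and we do not reprove it.

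## VI. Proof of Theorem 2

Given $(X_{\mathcal I},Y)$, the winner $\widetilde W_i$ depends only on the table $T_i$. By Lemma 2(a) in Appendix B, the winners are therefore conditionally independent with distributions $\mu_i(\cdot|X_i)$. By (4), this is also the conditional distribution of $W_{\mathcal I}$. Hence $(\widetilde W_{\mathcal I},X_{\mathcal I},Y,S)$ has exactly the distribution of $(W_{\mathcal I},X_{\mathcal I},Y,S)$, and we drop the tilde.

Let $\mathcal G$ be the event that

1. $\mu_i(W_i|X_i)\le2^{-n(r_i-\varepsilon)}$ for all $i\in\mathcal I$;
2. $W_{\mathcal I}$ is listed for $Y$;
3. $Z_{\mathcal J}=\zeta(W_{\mathcal I},Y,S)$ satisfies $d_j(X_{\mathcal I},Y,Z_j)\le D_j+\varepsilon$ for all $j\in\mathcal J$.

By (9), the choice of the lists, and (8), we have $\Pr(\mathcal G)\to1$.

Condition on a value $(w_{\mathcal I},x_{\mathcal I},y,s)$ of $(W_{\mathcal I},X_{\mathcal I},Y,S)$ for which $\mathcal G$ holds. Given $x_i$, the event $W_i=w_i$ involves only $T_i$. So the tables remain independent, and Lemma 2(b) and (c) apply to each of them. Two things can go wrong.

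*A label is too large.* By Lemma 2(b), Markov's inequality, item 1 and (11), the label of $w_i$ exceeds $M_i$ with probability at most

$$\frac{N_i\,\mu_i(w_i|x_i)}{M_i}\le2^{-n\varepsilon}.$$

*Another listed tuple has the same labels.* Fix a nonempty $\mathcal A\subset\mathcal I$. Consider the tuples $v_{\mathcal I}$ that are listed for $y$ and differ from $w_{\mathcal I}$ exactly in the coordinates $\mathcal A$. Each has $v_{\mathcal A}\in\mathcal L_{\mathcal A}(w_{\mathcal A^c},y)$, so by (12) there are at most $2^{-n\varepsilon}\prod_{i\in\mathcal A}N_i$ of them. By Lemma 2(c) and independence, each has the same labels as $w_{\mathcal I}$ with probability at most $\prod_{i\in\mathcal A}N_i^{-1}$. So the probability that any of them does is at most $2^{-n\varepsilon}$.

If neither thing happens, the decoder finds $w_{\mathcal I}$ by item 2. It then outputs $w_{\mathcal I_0}=x_{\mathcal I_0}$ and meets all distortion levels by item 3. Summing over $i$ and $\mathcal A$, we obtain for large $n$

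$$E[\mathrm{Error}(T,S)]\le1-\Pr(\mathcal G)+\bigl(|\mathcal I|+2^{|\mathcal I|}\bigr)2^{-n\varepsilon},$$

which tends to zero. ∎

## Appendix

### A. Information-Spectrum Methods

The following description of $\overline H$ is standard; compare [11, Section 1.3] and [21].

**Lemma 1.** *Let each $\mathcal U^n$ be countable, and let $a$ be real. Then $\overline H(\boldsymbol U|\boldsymbol V)\le a$ if and only if, for every $\varepsilon>0$, there are lists $\mathcal L_n(v)\subset\mathcal U^n$, depending measurably on $v\in\mathcal V^n$, such that $U^n\in\mathcal L_n(V^n)$ w.h.p. and $|\mathcal L_n(v)|\le2^{n(a+\varepsilon)}$ for all $v$ and all large $n$.*

*Proof.* Write $\mu\equiv\mu_{U^n|V^n}$. If $\overline H(\boldsymbol U|\boldsymbol V)\le a$, take $\mathcal L_n(v)\equiv\{u:\mu(u|v)\ge2^{-n(a+\varepsilon)}\}$.

Conversely, suppose that such lists are given. For large $n$, the entries of $\mathcal L_n(v)$ with $\mu(u|v)<2^{-n(a+2\varepsilon)}$ have total conditional probability at most $2^{-n\varepsilon}$. Hence

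$$\Pr\bigl(\mu(U^n|V^n)<2^{-n(a+2\varepsilon)}\bigr)\le\Pr\bigl(U^n\notin\mathcal L_n(V^n)\bigr)+2^{-n\varepsilon}\to0.$$

So $\overline H(\boldsymbol U|\boldsymbol V)\le a+2\varepsilon$ for every $\varepsilon>0$. ∎

### B. Exponential Races

Parts (a) and (b) below, and the conditional distribution used for (c), are classical facts about competing exponential clocks, also known as the Gumbel-max trick; see [22].

**Lemma 2.** *Let $p$ be a probability distribution on a countable set $\mathcal W$, and let $\{T(w)\}_{w\in\mathcal W}$ be independent exponential variables with mean $N>0$. Say that $w$ wins if it is the unique minimizer of $T(w)/p(w)$. For every $w$ with $p(w)>0$:*

*(a) $w$ wins with probability $p(w)$, so a winner exists almost surely;*

*(b) given that $w$ wins, $T(w)$ has mean $Np(w)$;*

*(c) given that $w$ wins, each $v\ne w$ satisfies $\lceil T(v)\rceil=\lceil T(w)\rceil$ with probability at most $1/N$.*

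*Proof.* Given $T(w)=t$, the symbol $w$ wins exactly when $T(v)>tp(v)/p(w)$ for all $v\ne w$. Therefore

$$\Pr\bigl(T(w)\in dt,\ w\text{ wins}\bigr)=\frac{e^{-t/N}}N\prod_{v\ne w}e^{-tp(v)/(Np(w))}\,dt=p(w)\cdot\frac{e^{-t/(Np(w))}}{Np(w)}\,dt.$$

The last factor is the exponential density with mean $Np(w)$, which proves (a) and (b).

Given that $w$ wins and $T(w)=t$, the variable $T(v)$ is an exponential with mean $N$ conditioned to exceed a constant. It is thus a shifted exponential, and its density is at most $1/N$. So it lies in the unit interval $(\lceil t\rceil-1,\lceil t\rceil]$ with probability at most $1/N$. Averaging over $t$ proves (c). ∎
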